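# MINIMUM VARIANCE SAMPLING WITH RANDOM-WALK KERNELS: A SHARP LIMIT OVER ALL TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population Monte Carlo and multi-proposal MCMC both draw many random-walk proposals per iteration in order to reduce variance. We determine how much an exact sampler can gain in this way. Suppose that a Markov chain preserves a density on $\mathbb R^d$ and moves by choosing one of $M$ increments whose joint law does not depend on the current state. Then its spectral gap is at most $2(1-M^{-2/d})$. If it is reversible, its worst-case asymptotic variance is at least $1/(M^{2/d}-1)$ times that of independent sampling. No further condition is placed on the density, the increments or the rule of choice. Suitable targets attain both bounds asymptotically as $M\to\infty$, uniformly in the range $M\le 2^{d/2}$. The bounds follow from an entropy power inequality for dependent vectors. We also embed every density in a Hilbert space where it satisfies two Gaussian inequalities. This yields weaker limits for non-reversible samplers and for finite-population Monte Carlo with random-walk kernels.

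**Mathematics Subject Classification.** 60J22, 65C05, 65C40, 94A17.

*Keywords and phrases.* Entropy power inequality, multiple proposals, population Monte Carlo, random-walk kernels, spectral gap, variance reduction.

## 1. INTRODUCTION

Consider the approximation of integrals

$$\pi(h)=\int_{\mathbb R^d}h(x)\pi(x)\,dx,$$

where $\pi$ is a probability density. When little is known about $\pi$, the most common way to produce a new point is to add a random increment to an old one. The move must then be corrected, by a rejection, a weight, or a selection among several proposals.

Population Monte Carlo (PMC), introduced by Cappé *et al.* [6], uses weights. Douc *et al.* [8] draw $N$ proposals from a mixture of $D$ kernels, such as random walks with different scales, and tune the mixture so as to minimize the asymptotic variance. As $N\to\infty$, successive generations become independent. The Metropolis algorithm lies at the other extreme. It uses one proposal at a time and, on regular targets, needs of order $d$ iterations to forget its position [1, 16]. Multi-proposal chains [5, 13] fall between the two.

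The minimum in [8] is taken over the mixture weights, for one method of correction. This leaves open a more basic question: *what is the smallest variance that $N$ random-walk proposals per iteration can deliver, when the kernels and the correction may both be tailored to the target?*

Earlier answers concern particular targets. Bédard *et al.* [2] obtain scaling limits of multiple-try algorithms for product densities, and Beskos *et al.* [3] remark that the cost of PMC appears to be exponential in $d$. The closest work is that of Pozza and Zanella [15]. For general targets, they show that $N$ proposals improve the spectral gap by a factor of at most $N$. For smooth, strongly log-concave targets and Gaussian increments, they bound the gap by $1/d$ times a factor that is polylogarithmic in $N$ and $d$ and depends on the condition number.

We solve the problem for reversible chains that move to one of the proposals or stay put. Measure the asymptotic variance relative to independent sampling, for the worst function $h$. Its infimum over all targets, all increment laws and all rules of selection is

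$$(1+o(1))\,\max\Big\{1,\ \frac1{N^{2/d}-1}\Big\}\qquad(N\to\infty,\ \text{uniformly in }d). \tag{1}$$

This is about $d/(2\log N)$ when $\log N\ll d$, and it reaches 1 only at $N=2^{d/2}$. The logarithmic return on extra proposals is therefore not a consequence of log-concavity. No multimodal, anisotropic, discontinuous or heavy-tailed density allows a variance below (1).

The difficulty is to find a slowly varying function for an arbitrary target. Linear functions do not suffice. If $\pi$ consists of $d+1$ identical narrow bumps at the vertices of a simplex, the $d(d+1)$ differences of vertices are enough to almost decorrelate every linear function in one step. What is slow is the position within a bump. We use instead the score of the target, smoothed at every scale.

Our entropy inequality is proved by the heat-flow method of Stam [17] and Blachman [4], combined with the tensorization of correlation bounds [20]. Johnson [11] gives a different entropy power inequality for dependent variables. Counting the outcomes of a selection is a known route to lower bounds for evolutionary optimization [18], and entropy power plays a related role in control with limited feedback [12]. The distance behind our embedding is the information-estimation metric of Ohayon *et al.* [14]. To our knowledge, the inequalities of Theorems 3.1 and 4.1 are new.

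Section 2 describes the samplers. Section 3 states the entropy inequality and derives (1). Section 4 gives the embedding and treats cumulated estimators without reversibility. Section 5 returns to importance weights and to the $D$-kernel PMC algorithm. The longer proofs are in Section 6.

## 2. SELECTION SAMPLERS

### 2.1. Monte Carlo setting

Densities are taken with respect to Lebesgue measure and logarithms are natural. We write $\mathrm{KL}$ for the Kullback divergence and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. The letter $G$ denotes a standard normal vector, independent of the other variables.

The spectral gap, or Poincaré constant, of a stationary Markov chain $(\xi_t)$ is

$$\gamma=\inf_f\frac{\mathbb E\,(f(\xi_1)-f(\xi_0))^2}{2\operatorname{Var}f(\xi_0)} .$$

Thus $1-\gamma$ is the supremum of the lag-one autocorrelations. If the invariant law has no atoms, indicators of small sets show that $\gamma\le1$. Let $\sigma^2(f)=\lim_T T^{-1}\operatorname{Var}\sum_{t=1}^Tf(\xi_t)$. For a reversible chain, the spectral theorem gives

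$$\mathcal V:=\sup_f\frac{\sigma^2(f)}{\operatorname{Var}f(\xi_0)}=\frac{2-\gamma}{\gamma}. \tag{2}$$

### 2.2. A generic algorithm

The state consists of a position $X\in\mathbb R^d$ and an internal variable $U$ in a standard Borel space. The internal variable may be absent. Fix an integer $M\ge2$ and a measurable map $F$.

---

**Generic selection sampler**

At time $t\ge1$:

a) Draw $\omega_t$ from a fixed law, independently of the past.

b) Choose $J_t\in\{1,\dots,M\}$ by a fixed, possibly random, rule. The rule may use $X_{t-1}$, $U_{t-1}$, $\omega_t$ and complete knowledge of the target.

c) Set $(X_t-X_{t-1},\,U_t)=F(U_{t-1},\omega_t,J_t)$.

---

The current position thus influences the move only through $J_t$. We assume the following.

**(A1)** The chain is started from an invariant law under which $X$ has a conditional density given $U$.

Without an internal variable, $\omega_t$ is a list of $M$ increments with an arbitrary joint law, and (A1) says that the target has a density. Random-walk Metropolis has $M=2$. Random-walk versions of the algorithms in [5, 13] have $M=N+1$ when one of $N$ proposals, or the current point, is retained. If each proposal comes from one of $D$ increment laws, with mixture weights that depend on the state, we draw all $ND$ increments in advance and take $M=ND+1$.

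The internal variable may be a momentum. It may also be the shape $(x_2-x_1,\dots,x_K-x_1)$ of a population with $X=x_1$. The $M$ candidates are then whole populations, built by any procedure that commutes with translations. This includes the ensemble moves of [10] and proposals fitted equivariantly to the current population.

Proposals that use the gradient of the target, or that are centered at a fixed point of the space, are not of this form.

## 3. THE MINIMUM VARIANCE

### 3.1. An entropy power inequality for dependent vectors

The central result says that a stationary move can decorrelate all functions only if its increment is informative about the starting position.

**Theorem 3.1.** *Let $(X,U)$ and $(Y,V)$ have the same law, where $X\in\mathbb R^d$ has a conditional density given $U$. Let $r\in[0,1]$ be such that*

$$\mathbb E[f(X,U)f(Y,V)]\le r\,\mathbb E[f(X,U)^2] \tag{3}$$

*for every square-integrable $f$ with $\mathbb Ef(X,U)=0$. Then*

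$$I(X;\,Y-X,V\mid U)\ \ge\ \frac d2\log\frac2{1+r}. \tag{4}$$

Neither moments nor finite entropy are required. Suppose that $U$ is absent and that $X,Y$ are independent with finite entropy. Then $r=0$, and the left side of (4) is the entropy of $Y-X$ minus that of $Y$. In this case (4) is Shannon's entropy power inequality for $Y$ and $-X$. Equality is possible for every $r$ (Sect. 5.1).

### 3.2. The bound and its sharpness

**Theorem 3.2.** *Under (A1), every selection sampler satisfies*

$$\gamma\le2\big(1-M^{-2/d}\big)\le\frac{4\log M}{d}.$$

*If it is reversible, then*

$$\mathcal V\ge\frac1{M^{2/d}-1}.$$

*Proof.* Since $\omega_1$ is independent of $(X_0,U_0)$,

$$I(X_0;X_1-X_0,U_1\mid U_0)\le I(X_0;\omega_1,J_1\mid U_0)=I(X_0;J_1\mid U_0,\omega_1)\le\log M .$$

Theorem 3.1 with $r=1-\gamma$ gives $1-\gamma/2\ge M^{-2/d}$. The second claim follows from (2). □

The proof shows that $\log M$ may be replaced by the entropy of $J_1$, so the number of candidates need not be bounded.

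Let $\gamma^\star(N,d)$ be the supremum of the spectral gap over all densities $\pi$ on $\mathbb R^d$, all increment laws $k$, and all $\pi$-reversible chains that draw $N$ independent increments from $k$ and then use one of them or stay put. Set

$$g(N,d)=\min\{1,\ 2(1-N^{-2/d})\}.$$

**Theorem 3.3.** *We have*

$$\lim_{N\to\infty}\ \sup_{d\ge1}\Big|\frac{\gamma^\star(N,d)}{g(N,d)}-1\Big|=0 .$$

Together with (2), this proves (1). The nearly optimal targets are products of normal distributions conditioned on shells. In view of Theorem 3.2, dependence among the $N$ increments cannot improve on the limit.

## 4. CUMULATED ESTIMATORS

The spectral gap does not determine the variance of a non-reversible chain. It may also be small because of a rare event. The next result deals with both issues, by giving every density a geometry comparable to that of the standard normal law.

**Theorem 4.1.** *For every density $\pi$ on $\mathbb R^d$ there are a separable Hilbert space $H$ and a Borel map $\Phi:\mathbb R^d\to H$ such that, for all $z\in\mathbb R^d$, $v\in H$ and $\lambda>0$,*

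$$\int\sqrt{\pi(x)\pi(x+z)}\,\exp\Big(\tfrac18\|\Phi(x+z)-\Phi(x)\|^2\Big)dx\le1, \tag{5}$$

$$\int\exp\big(-\lambda\|\Phi(x)-v\|^2\big)\,\pi(x)\,dx\le\exp\Big(-\frac{\lambda d}{1+2\lambda}\Big). \tag{6}$$

For the standard normal law one can take $\Phi(x)=x$, and (5) is an equality. By (6), independent draws from any target are typically at distance at least of order $\sqrt d$. By (5), moves that use little information are short:

**Corollary 4.2.** *If $X$ and $Y$ both have density $\pi$, then*

$$\mathbb E\|\Phi(Y)-\Phi(X)\|^2\le8\,I(X;Y-X).$$

Now consider any sequence $X_1,\dots,X_T$, Markov or not, that satisfies the following condition for some $b>0$.

**(A2)** Each $X_t$ has density $\pi$, and $I(X_s;X_t-X_s)\le b(t-s)$ for $s<t$.

A stationary selection sampler satisfies (A2) with $b=\log M$ whenever $X\sim\pi$ is independent of $U$ under the invariant law. Indeed, $X_t-X_s$ is a function of $(U_s,\omega_{s+1},\dots,\omega_t)$, which is independent of $X_s$, and of $t-s$ choices.

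**Theorem 4.3.** *Assume (A2), put $n=Tb/d$, and suppose that $20\log(2+n)\le d$. For all deterministic weights $\beta_t\ge0$ with sum one, there is a Borel function $h$ with $|h|\le1$ such that*

$$\mathbb E\Big(\sum_{t=1}^T\beta_th(X_t)-\pi(h)\Big)^2\ge\frac1{4+160\,n\log(2+n)} .$$

Thus, even with momentum and without reversibility, some bounded function has an error of constant order during the first $d/\log M$ iterations. At longer horizons the bound is of the order $1/n$ suggested by Theorem 3.2, up to a logarithmic factor. We do not know whether that factor is needed.

## 5. APPLICATIONS

### 5.1. A normal example

Let $X$ be standard normal and $Y=rX+\sqrt{1-r^2}\,G$, with $0\le r<1$. This kernel has gap $1-r$. The increment $Y-X$ has covariance $2(1-r)I_d$, and conditional covariance $(1-r^2)I_d$ given $X$. Hence (4) is an equality. For $r=1$, equality holds with $Y=X$.

Table 1 shows the size of the bound in Theorem 3.2.

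TABLE 1. Lower bound on $\mathcal V$ for reversible selection samplers under (A1), rounded down.

| | $M=10$ | $M=10^3$ | $M=10^6$ |
|---|---|---|---|
| $d=100$ | 21 | 6.7 | 3.1 |
| $d=1000$ | 216 | 71 | 35 |
| $d=10\,000$ | 2170 | 723 | 361 |

### 5.2. Importance weights

Sequential Monte Carlo samplers [7] correct a move by a weight $w(x,y)$. Theorem 3.1 relates the size of this weight to the speed of the corrected move.

**Proposition 5.1.** *Let $X\sim\pi$ and $Z\sim k$ be independent. Suppose that $w\ge0$ is such that $P(x,A)=\mathbb E[w(x,x+Z)\mathbb 1_A(x+Z)]$ is a Markov kernel that preserves the density $\pi$, with gap $\gamma$. Then*

$$\mathbb E\,w(X,X+Z)^2\ge(1-\gamma/2)^{-d/2}.$$

*Proof.* Under the stationary $P$-chain, the law of the position and the increment has density $w$ with respect to $\pi\otimes k$. Their mutual information is therefore at most $\mathbb E[w\log w]$, which is at most $\log\mathbb Ew^2$ by Jensen's inequality. Apply Theorem 3.1. □

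PMC is the endpoint $\gamma=1$. Here $w(x,y)=\pi(y)/k_\alpha(y-x)$, where $k_\alpha=\sum_j\alpha_jk_j$ is a mixture of positive increment densities. The variance minimized in [8] is

$$\sigma_1^2(\alpha)=\iint(h(y)-\pi(h))^2\,\frac{\pi(y)^2}{k_\alpha(y-x)}\,\pi(x)\,dx\,dy .$$

For any centered $h$ with values $\pm1$, it is at least $2^{d/2}$, whatever the target and the mixture. This endpoint is essentially the classical entropy power inequality. Proposition 5.1 shows that every fixed positive gap also has an exponential price.

### 5.3. $D$-kernel PMC with finitely many particles

For finite $N$, PMC does not preserve $\pi$ exactly. However, (5) needs no invariance. Let the initial particles $x_1,\dots,x_N$ each have law $\pi$. Independently of them, draw increments $\zeta_{t,i,j}\sim k_j$, where $k_1,\dots,k_D$ are fixed laws. Particle $i$ of generation $t$ is a particle of generation $t-1$ plus one of $\zeta_{t,i,1},\dots,\zeta_{t,i,D}$. Parents and kernels may be chosen by any rule, including the adaptive rules of [8]. For independent $X,X'\sim\pi$, put

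$$p=\mathbb P\big(\log\pi(X)-\log\pi(X')>d/32\big).$$

**Proposition 5.2.** *There is a set $A$, determined by $\pi$ and the initial particles, such that $\mathbb E\,\pi(A^c)\le N(p+e^{-d/8})$ and*

$$\mathbb P(\text{some particle visits }A\text{ by time }T)\le N(ND+1)^Te^{-d/64}.$$

*If all initial particles coincide, then $\mathbb E\,\pi(A^c)\le\frac12+e^{-d/8}$.*

*Proof.* Let $A$ be the set of $y$ such that $\pi(y)\ge e^{-d/32}\pi(x_i)$ and $\|\Phi(y)-\Phi(x_i)\|^2\ge d/4$ for every $i$. By (6) with $\lambda=1/2$, the second condition removes mass at most $e^{-d/8}$ for each $i$. A union bound, together with $p\le1/2$, gives both estimates of $\mathbb E\,\pi(A^c)$.

There are at most $N(ND+1)^T$ possible lineages. Each ends at a point $y=x_i+\zeta$, with $\zeta$ independent of $x_i$. By (5), the variable

$$\sqrt{\pi(y)/\pi(x_i)}\,\exp\big(\|\Phi(y)-\Phi(x_i)\|^2/8\big)$$

has mean at most one. It is at least $e^{d/64}$ when $y\in A$. Markov's inequality and a union bound conclude the proof. □

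For log-concave $\pi$ and $s>0$, Fradelizi *et al.* [9] prove that

$$\mathbb P\big(|\log\pi(X)-\mathbb E\log\pi(X)|\ge sd\big)\le2e^{-d(s-\log(1+s))}.$$

In that case $p$ is exponentially small. So there is an absolute $c>0$ with the following property. If $(T+1)\log(ND+1)\le cd$ and $d$ is large, then with high probability the first $T$ generations stay in a set of exponentially small target mass that is fixed at time 0.

## 6. PROOFS

### 6.1. Gaussian smoothing

Let $X\sim\nu$, where $\nu$ is any probability on $\mathbb R^d$, and let $B$ be an independent Brownian motion. In this subsection $X_t=X+B_t$. We denote its smooth positive density by $\nu_t$ and set

$$\rho^\nu_t=\nabla\log\nu_t,\qquad \mathcal J_\nu(t)=\mathbb E|\rho_t^\nu(X_t)|^2 .$$

Differentiating the convolution gives the classical identities

$$\rho^\nu_t(X_t)=-t^{-1}\mathbb E[B_t\mid X_t]=\mathbb E[\rho^\nu_s(X_s)\mid X_t],\qquad0<s<t. \tag{7}$$

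Hence the score $\rho_t^\nu(X_t)$ is centered, $t\mathcal J_\nu(t)\le d$, and $\mathcal J_\nu$ is nonincreasing. By Fatou's lemma, $\mathcal J_\nu$ is also right-continuous.

Parts (a)–(c) below are forms of known results [17, 19, 21]. We include proofs because we assume no moments.

**Lemma 6.1.**

(a) *For $0<s<t$, $I(B_t-B_s;X_t)=\frac12\int_s^t\mathcal J_\nu(u)\,du$.*

(b) *If $\nu\le C\mu$ for a probability $\mu$ and a constant $C$, then*

$$\int_0^\infty\mathbb E|\rho^\nu_t(X_t)-\rho^\mu_t(X_t)|^2dt\le2\,\mathrm{KL}(\nu\|\mu).$$

(c) *If $\nu$ has a density, then $t\mathcal J_\nu(t)\to0$ as $t\to0$.*

(d) *If $\nu$ has a density, then for every measurable $v:(0,\infty)\times\mathbb R^d\to\mathbb R^d$,*

$$\int_0^\infty\mathbb E\big|\rho^\nu_t(X+\sqrt t\,G)-v(t,G)\big|^2dt\ge d .$$

*Proof.* Let $\nu\le C\mu$. Itô's formula and the heat equation give

$$d\log\mu_u(X_u)=\rho^\mu_u(X_u)\cdot dB_u+\Big(\frac{\Delta\mu_u}{\mu_u}-\frac12|\rho^\mu_u|^2\Big)(X_u)\,du .$$

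On $[s,t]$ the stochastic integral is a martingale and the drift is integrable, because $\mathbb E|\rho_u^\mu(X_u)|^2\le Cd/u$ and $\|\Delta\mu_u\|_1\le2d/u$. The vector field $\nu_u\rho^\mu_u$ and its divergence are integrable, so the divergence has integral zero. That is, $\mathbb E[\Delta\mu_u/\mu_u]=\mathbb E[|\rho_u^\mu|^2-\rho_u^\mu\cdot\rho_u^\nu]$ at $X_u$. Therefore

$$\mathbb E\log\frac{\mu_s(X_s)}{\mu_t(X_t)}=\frac12\int_s^t\mathbb E\big[|\rho^\nu_u|^2-|\rho^\nu_u-\rho^\mu_u|^2\big](X_u)\,du. \tag{8}$$

For $\mu=\nu$, the left side is the mutual information in (a), which proves (a). Subtracting (8) from this special case gives

$$\frac12\int_s^t\mathbb E|\rho^\nu_u-\rho^\mu_u|^2(X_u)\,du=\mathrm{KL}(\nu_s\|\mu_s)-\mathrm{KL}(\nu_t\|\mu_t)\le \mathrm{KL}(\nu\|\mu),$$

which proves (b).

By (7), $t\mathcal J_\nu(t)=\mathbb E|m_t|^2$, where $m_t=\mathbb E[G\mid X+\sqrt tG]$. If $\nu$ has a density, then

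$$\mathbb E|m_t|\le\mathbb E\big[|G|\,\|\nu(\cdot-\sqrt tG)-\nu\|_1\big]\to0\qquad(t\to0).$$

Since $m_t$ is bounded in $L^4$, (c) follows.

For any bounded continuous $\psi:\mathbb R^d\to\mathbb R^d$,

$$d-t\mathcal J_\nu(t)=\mathbb E|G-m_t|^2\le\mathbb E|G-\psi(G+X/\sqrt t)|^2 .$$

As $t\to\infty$ the right side tends to $\mathbb E|G-\psi(G)|^2$, which can be made arbitrarily small. So $t\mathcal J_\nu(t)\to d$.

We now prove (d). By (7),

$$\mathcal J_\nu(t)-\mathcal J_\nu(t+\delta)=\mathbb E|\rho^\nu_{t+\delta}(X_t+\sqrt\delta G)-\rho^\nu_t(X_t)|^2 .$$

Divide by $\delta$ and apply Fatou's lemma. This gives $\mathbb E\|\nabla\rho^\nu_t(X_t)\|_{\rm HS}^2\le-\mathcal J_\nu'(t)$ for almost every $t$.

Let $S=\rho^\nu_t(X+\sqrt tG)$, which is centered. Jensen's inequality and the Gaussian Poincaré inequality give

$$\mathbb E\big|\mathbb E[S\mid G]\big|^2\le\mathbb E\big|S-\mathbb E[S\mid X]\big|^2\le t\,\mathbb E\|\nabla\rho^\nu_t(X_t)\|^2_{\rm HS}\le-t\mathcal J_\nu'(t).$$

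Thus $\mathbb E|S-v(t,G)|^2\ge\mathcal J_\nu(t)+t\mathcal J'_\nu(t)$ for almost every $t$. As $\mathcal J_\nu$ is nonincreasing, the integral of the right side over $[\varepsilon,R]$ is at least $R\mathcal J_\nu(R)-\varepsilon\mathcal J_\nu(\varepsilon)$. This tends to $d$ as $\varepsilon\to0$ and $R\to\infty$. □

### 6.2. Proof of Theorem 3.1

We may assume that $r<1$ and that the left side of (4) is finite. Put $a=(1+r)/2$. Let $B,B'$ be independent Brownian motions, independent of $(X,U,Y,V)$, and define

$$X_t=X+\sqrt a\,B_t+\sqrt{1-a}\,B'_t,\qquad Y_t=Y+\sqrt a\,B_t-\sqrt{1-a}\,B'_t .$$

The two added noises are standard Brownian motions with correlation $r$. Set

$$W_t=(U,V,Y_t-X_t),\qquad \Lambda(t)=I(X_t;W_t\mid U).$$

Then $\Lambda(0)$ is the left side of (4). We show that $\Lambda$ is nonincreasing and compare its limit with the Gaussian value.

For $t>0$, let $\mathcal J(t)$ and $\mathcal K(t)$ be the mean Fisher informations of the conditional laws of $X_t$ given $U$ and given $W_t$, respectively. The process $B$ is independent of $(X,B',W_t)$. So the conditional law of $X_t$ given $W_t$ is a convolution with $\mathcal N(0,atI_d)$, and Section 6.1 applies to both conditional laws.

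*Step 1: $\mathcal J(t)\le a\mathcal K(t)$.* Let $\Xi=-B_t/(t\sqrt a)$ and

$$S_1=\mathbb E[\Xi\mid X_t,U],\qquad S_2=\mathbb E[\Xi\mid Y_t,V],\qquad S=\mathbb E[\Xi\mid X_t,W_t].$$

By (7), these are the three conditional scores. Since $(X_t,U)$ and $(Y_t,V)$ have the same law, $S_1=\rho(X_t,U)$ and $S_2=\rho(Y_t,V)$ for the same function $\rho$. Expand it in orthonormal Hermite polynomials:

$$\rho(x+\sqrt t\,g,u)=\sum_{\alpha\in\mathbb N^d}f_\alpha(x,u)H_\alpha(g).$$

Because the noises have correlation $r$,

$$\mathbb E[S_1\cdot S_2]=\sum_\alpha r^{|\alpha|}\,\mathbb E[f_\alpha(X,U)\cdot f_\alpha(Y,V)]\le r\sum_\alpha\mathbb E|f_\alpha(X,U)|^2=r\mathcal J(t).$$

For $\alpha=0$ we used (3), since $f_0$ is centered. For the other terms we used Cauchy–Schwarz and $0\le r^{|\alpha|}\le r$. Hence $\mathbb E|S_1+S_2|^2\le4a\mathcal J(t)$.

The pair $(X_t,W_t)$ determines both $(X_t,U)$ and $(Y_t,V)$. So $S_1$ and $S_2$ are conditional expectations of $S$, and

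$$2\mathcal J(t)=\mathbb E[S\cdot(S_1+S_2)]\le\sqrt{\mathcal K(t)}\,\sqrt{4a\mathcal J(t)} .$$

This proves the claim.

*Step 2: the start of the flow.* For $t\ge0$ and $\delta>0$, let $\Gamma$ and $\Gamma'$ be the increments of $B$ and $B'$ over $[t,t+\delta]$. Put $\widetilde X=X_t+\sqrt a\,\Gamma$. The variable $W_{t+\delta}$ is a function of $(W_t,\Gamma')$. The chain rule and Lemma 6.1(a) give

$$\Lambda(t+\delta)\le I(X_{t+\delta};\Gamma'\mid U)+I(X_{t+\delta};W_t\mid U,\Gamma')=\frac12\int_{t+a\delta}^{t+\delta}\mathcal J(u)\,du+I(\widetilde X;W_t\mid U). \tag{9}$$

The last term is at most $\Lambda(t)$ by data processing. Taking $t=0$ shows that $\Lambda$ is finite. By Lemma 6.1(c) and dominated convergence, $u\mathcal J(u)\to0$ as $u\to0$. Therefore

$$\limsup_{\delta\to0}\Lambda(\delta)\le\Lambda(0). \tag{10}$$

*Step 3: monotonicity.* Let $t>0$. Since $\Gamma$ is independent of $(X_t,W_t)$, the chain rule gives

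$$\Lambda(t)=I(\widetilde X,\Gamma;W_t\mid U)=I(\widetilde X;W_t\mid U)+I(\Gamma;W_t\mid\widetilde X,U),$$

$$I(\Gamma;\widetilde X\mid W_t)=I(\Gamma;\widetilde X,W_t\mid U)=I(\Gamma;\widetilde X\mid U)+I(\Gamma;W_t\mid\widetilde X,U).$$

All terms are finite, and $I(\Gamma;\widetilde X\mid U)=\frac12\int_t^{t+a\delta}\mathcal J(u)\,du$. Substituting in (9), we get

$$\Lambda(t+\delta)-\Lambda(t)\le\frac12\int_t^{t+\delta}\mathcal J(u)\,du-I(\Gamma;\widetilde X\mid W_t).$$

So $\Theta(t)=\Lambda(t)-\frac12\int_1^t\mathcal J(u)\,du$ is nonincreasing on $(0,\infty)$. By Lemma 6.1(a) and right-continuity of the Fisher information,

$$I(\Gamma;\widetilde X\mid W_t)=\tfrac12a\delta\,\mathcal K(t)+o(\delta).$$

With Step 1, this gives $\Theta'\le-a\mathcal K/2\le-\mathcal J/2$ almost everywhere. The increment of a nonincreasing function is at most the integral of its derivative. Hence $\Lambda$ is nonincreasing on $(0,\infty)$, and $\Lambda(t)\le\Lambda(0)$ by (10).

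*Step 4: the limit.* Conditionally on $U$, the pair $(X_t,Y_t-X_t)/\sqrt t$ converges in law as $t\to\infty$ to

$$\big(\sqrt a\,G+\sqrt{1-a}\,G',\ -2\sqrt{1-a}\,G'\big),$$

where $G,G'$ are independent standard normal vectors. The mutual information of this pair is $\frac d2\log(1/a)$. Weak lower semicontinuity of mutual information and Fatou's lemma give

$$\Lambda(0)\ge\liminf_{t\to\infty}I(X_t;Y_t-X_t\mid U)\ge\frac d2\log\frac1a .\qquad□$$

### 6.3. Proof of Theorem 3.3

By Theorem 3.2 and the concavity of $g$ in $\log N$,

$$\gamma^\star(N,d)\le g(N+1,d)\le g(N,d)\,\frac{\log(N+1)}{\log N}.$$

For the lower bound, fix $\eta\in(0,1/10)$ and put $\ell=\log N$ and $L=N^{1-\eta}$. Below, $N$ is large in terms of $\eta$ only. We truncate the kernel of Section 5.1 so that it is dominated by $L$ times a random walk, and then simulate it by selection.

*Step 1: one block.* In dimension $m\le3\ell^2$, set

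$$\gamma_m=\min\{1,\,2(1-e^{-2(1-4\eta)\ell/m})\},\qquad r=1-\gamma_m,\qquad \sigma^2=1-r^2\le2\gamma_m .$$

Then $b:=-\frac m2\log(1-\gamma_m/2)\le(1-4\eta)\ell$ and $m\gamma_m\le4\ell$. Also $\gamma_m\ge c/\ell$ for an absolute $c>0$.

Let $q(x,\cdot)$ be the density of $\mathcal N(rx,\sigma^2I_m)$ and $k_m$ that of $\mathcal N(0,2\gamma_mI_m)$. Let $\pi_m$ be the standard normal law conditioned on the shell

$$\mathcal S=\{x:\ \gamma_m\,\big||x|^2-m\big|\le\eta\ell\}.$$

Fix $x\in\mathcal S$ and let $y=rx+\sigma G$. Consider the event

$$\gamma_m\big||G|^2-m\big|\le\eta\ell/4,\qquad\sigma|x\cdot G|\le\eta\ell/4. \tag{11}$$

We have $\sigma^2|x|^2\le9\ell$ and $\mathbb P(||G|^2-m|>u)\le2\exp(-\frac18\min\{u^2/m,u\})$. Hence (11) fails with probability at most $\varepsilon=4e^{-c_\eta\ell}$, where $c_\eta>0$ depends only on $\eta$.

On the event (11),

$$\big||y|^2-m-r^2(|x|^2-m)\big|\le\eta\ell .$$

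Since $r^2+\gamma_m\le1$, it follows that $y\in\mathcal S$. It also follows that $||y|^2-|x|^2|\le3\eta\ell$. Moreover,

$$\log\frac{q(x,y)}{k_m(y-x)}=b+\frac{\gamma_m}4\big(|x|^2-|G|^2\big)-\frac\sigma2\,x\cdot G\le b+\eta\ell,$$

and $q(y,x)=q(x,y)e^{(|y|^2-|x|^2)/2}$. So $(x,y)$ belongs to the symmetric set

$$\mathcal E=\{(x,y)\in\mathcal S^2:\ \max(q(x,y),q(y,x))\le Lk_m(y-x)\}.$$

The sub-Markov kernel $Q_m(x,dy)=q(x,y)\mathbb 1_{\mathcal E}(x,y)\,dy$ is therefore $\pi_m$-reversible, with mass at least $1-\varepsilon$ at every $x\in\mathcal S$.

Let $f$ be centered with unit norm in $L^2(\pi_m)$. Its extension by zero is centered under the normal law, so $\iint f(x)f(y)q(x,y)\,\pi_m(dx)\,dy\le r$. The part of $q$ removed within $\mathcal S^2$ is reversible with mass at most $\varepsilon$ at each point, so its operator norm is at most $\varepsilon$. Hence

$$\frac12\iint(f(x)-f(y))^2\,\pi_m(dx)Q_m(x,dy)\ge(1-\varepsilon)-(r+\varepsilon)\ge(1-\eta)\gamma_m . \tag{12}$$

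*Step 2: any dimension.* If $d\le3\ell^2$, use a single block. By concavity, $\gamma_d\ge(1-4\eta)g(N,d)$.

Otherwise, split the coordinates into blocks of sizes $m_i\in[\ell^2,3\ell^2]$, and let $\pi=\bigotimes_i\pi_{m_i}$. Let $k$ and $Q$ pick block $i$ with probability $m_i/d$ and apply $k_{m_i}$ and $Q_{m_i}$ to it, respectively. By (12) and the Efron–Stein inequality, the Poincaré constant of $Q$ is at least

$$(1-\eta)\min_i\frac{m_i\gamma_{m_i}}d\ge(1-\eta)(1-4\eta)\Big(1-\frac1\ell\Big)\frac{4\ell}d ,$$

and $4\ell/d\ge g(N,d)$.

In both cases we have a $\pi$-reversible sub-Markov kernel $Q$ with Poincaré constant at least $(1-6\eta)g(N,d)$. On the support of $\pi$ it has mass at least $1/2$ and satisfies $Q(x,x+dz)\le L\,k(dz)$.

*Step 3: selection.* Draw $Z_1,\dots,Z_N$ independently from $k$. Mark each $Z_i$ independently, with probability $L^{-1}\frac{dQ(x,x+\cdot)}{dk}(Z_i)$. The overall probability of a mark is $p(x)\in[1/(2L),1/L]$. The first marked proposal has sub-probability law $\theta(x)Q(x,\cdot)$, where

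$$\theta(x)=\frac{1-(1-p(x))^N}{Lp(x)}\ge\theta_0:=1-e^{-N^\eta/2}.$$

If there is a marked proposal, move to the first one with probability $\theta_0/\theta(x)$. In all other cases stay put. The resulting kernel is $\theta_0Q$ plus a holding term. It is reversible, and its gap is at least $\theta_0(1-6\eta)g(N,d)$. Let $N\to\infty$ and then $\eta\to0$. □

### 6.4. Proof of Theorem 4.1

Let $H$ be the $L^2$ space of $\mathbb R^d$-valued functions of $(t,g)\in(0,\infty)\times\mathbb R^d$, under the product of Lebesgue measure and the standard normal law. Define

$$\Psi(x)(t,g)=\rho^\pi_t(x+\sqrt t\,g),\qquad \mathsf d(x,y)=\|\Psi(x)-\Psi(y)\|\in[0,\infty].$$

This is the distance of [14]. The function $\Psi(x)$ itself need not belong to $H$.

Fix $z$ and let $\pi^z=\pi(\cdot+z)$, so that $\rho_t^{\pi^z}=\rho^\pi_t(\cdot+z)$. Let $\nu$ be a density bounded by a multiple of $\min(\pi,\pi^z)$. Compare both scores with $\rho^\nu_t$ and use Lemma 6.1(b):

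$$\int\mathsf d(x,x+z)^2\nu(x)\,dx\le4\,\mathrm{KL}(\nu\|\pi)+4\,\mathrm{KL}(\nu\|\pi^z)=8\int\nu\log\frac{\nu}{\sqrt{\pi\pi^z}} .$$

Apply this to

$$\nu(x)=c_j^{-1}\sqrt{\pi(x)\pi^z(x)}\;e^{\min\{\mathsf d(x,x+z)^2,\,j\}/8}\;\mathbb 1\{\pi(x)/j\le\pi^z(x)\le j\pi(x)\},$$

whenever the normalizing constant $c_j$ is positive. We obtain $\log c_j\le0$. Monotone convergence as $j\to\infty$ yields

$$\int\sqrt{\pi(x)\pi(x+z)}\,e^{\mathsf d(x,x+z)^2/8}\,dx\le1. \tag{13}$$

Since (13) holds for every $z$, Fubini's theorem shows that $\mathsf d$ is finite $\pi\otimes\pi$-almost everywhere. Choose $x_0$ such that $\mathsf d(x_0,\cdot)$ is finite $\pi$-almost everywhere. Set $\Phi(x)=\Psi(x)-\Psi(x_0)$ where this belongs to $H$, and $\Phi(x)=0$ elsewhere. This map is weakly measurable, hence Borel since $H$ is separable. Now (13) is (5).

To prove (6), let $c$ denote its left side. Let $\nu=c^{-1}\pi e^{-\lambda\|\Phi-v\|^2}$ and $R^2=\int\|\Phi-v\|^2\nu$. Then

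$$\lambda R^2+\mathrm{KL}(\nu\|\pi)=-\log c .$$

Apply Lemma 6.1(d) to the function $\Psi(x_0)+v$. The triangle inequality and Lemma 6.1(b) give

$$\sqrt d\le\sqrt{2\,\mathrm{KL}(\nu\|\pi)}+R .$$

By Cauchy–Schwarz, $d\le(2+1/\lambda)(-\log c)$, which is (6). □

### 6.5. Proofs of Corollary 4.2 and Theorem 4.3

For the corollary, assume that $I(X;Y-X)<\infty$. Put $\Upsilon=\log\pi(Y)-\log\pi(X)$ and

$$W=\tfrac18\|\Phi(Y)-\Phi(X)\|^2+\tfrac12\Upsilon .$$

View $W$ as a function of $(X,Y-X)$. By (5), $e^W$ has mean at most one under the product of the two marginal laws. The entropy variational inequality then shows that $W_+$ is integrable and that $\mathbb EW\le I(X;Y-X)$. In particular, $\Upsilon_+$ is integrable.

It remains to check that $\mathbb E\Upsilon=0$. Clip $\log\pi$ to $[-j,j]$. The clipped difference has mean zero, since $X$ and $Y$ have the same law. Its positive and negative parts increase to $\Upsilon_+$ and $\Upsilon_-$. Hence $\mathbb E\Upsilon_-=\mathbb E\Upsilon_+<\infty$, and the corollary follows. □

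For the theorem, put $u=10\log(2+n)$ and $\lambda=u/d\le1/2$. Let $(e_j)$ be an orthonormal basis of $H$. Independently of the sampler, draw independent standard normal variables $g_j$ and a uniform phase $\vartheta$. Define the random function

$$h(x)=\cos\Big(\vartheta+\sqrt{2\lambda}\sum_jg_j\langle\Phi(x),e_j\rangle\Big),$$

with $h(x)=0$ if the series diverges. It is jointly measurable and satisfies $|h|\le1$ and

$$\mathbb E[h(x)h(y)]=\tfrac12e^{-\lambda\|\Phi(x)-\Phi(y)\|^2}.$$

For each fixed $h$ the estimator is unbiased. Its mean squared error, averaged over $h$, is therefore

$$\frac12\sum_{s,t}\beta_s\beta_t\,\mathbb Ee^{-\lambda\|\Phi(X_s)-\Phi(X_t)\|^2}-\frac12\,\mathbb Ee^{-\lambda\|\Phi(X)-\Phi(X')\|^2}, \tag{14}$$

where $X,X'\sim\pi$ are independent.

By Jensen's inequality, Corollary 4.2 and (A2), the expectation in the sum is at least $C_{st}=e^{-8\lambda b|t-s|}$. The matrix $C$ is an AR(1) correlation matrix, for which

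$$\mathbf 1^{\mathsf T}C^{-1}\mathbf 1=1+(T-1)\tanh(4\lambda b)\le1+4un .$$

Cauchy–Schwarz gives $\beta^{\mathsf T}C\beta\ge1/(1+4un)$.

By (6), the last expectation in (14) is at most $e^{-u/2}=(2+n)^{-5}$. Also

$$(2+n)^5\ge2+80n(1+n)\ge2(1+4un).$$

So (14) is at least $1/(4+16un)$. Some realization of $h$ has at least this mean squared error. □

## REFERENCES

[1] C. Andrieu, A. Lee, S. Power and A.Q. Wang, Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34** (2024) 4022–4071.

[2] M. Bédard, R. Douc and E. Moulines, Scaling analysis of multiple-try MCMC methods. *Stochastic Process. Appl.* **122** (2012) 758–786.

[3] A. Beskos, D. Crisan and A. Jasra, On the stability of sequential Monte Carlo methods in high dimensions. *Ann. Appl. Probab.* **24** (2014) 1396–1445.

[4] N. Blachman, The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory* **11** (1965) 267–271.

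[5] B. Calderhead, A general construction for parallelizing Metropolis–Hastings algorithms. *Proc. Natl. Acad. Sci. USA* **111** (2014) 17408–17413.

[6] O. Cappé, A. Guillin, J.-M. Marin and C.P. Robert, Population Monte Carlo. *J. Comput. Graph. Statist.* **13** (2004) 907–929.

[7] P. Del Moral, A. Doucet and A. Jasra, Sequential Monte Carlo samplers. *J. Royal Statist. Soc. Series B* **68** (2006) 411–436.

[8] R. Douc, A. Guillin, J.-M. Marin and C.P. Robert, Minimum variance importance sampling via Population Monte Carlo. *ESAIM Probab. Stat.* **11** (2007) 427–447.

[9] M. Fradelizi, M. Madiman and L. Wang, Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, Birkhäuser (2016) 45–60.

[10] J. Goodman and J. Weare, Ensemble samplers with affine invariance. *Commun. Appl. Math. Comput. Sci.* **5** (2010) 65–80.

[11] O. Johnson, A conditional entropy power inequality for dependent variables. *IEEE Trans. Inform. Theory* **50** (2004) 1581–1583.

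[12] V. Kostina and B. Hassibi, Rate-cost tradeoffs in control. *IEEE Trans. Automat. Control* **64** (2019) 4525–4540.

[13] J.S. Liu, F. Liang and W.H. Wong, The multiple-try method and local optimization in Metropolis sampling. *J. American Statist. Assoc.* **95** (2000) 121–134.

[14] G. Ohayon, P.-E. Fiquet, F. Guth, J. Ballé and E.P. Simoncelli, Learning a distance measure from the information-estimation geometry of data. Preprint (2025).

[15] F. Pozza and G. Zanella, On the fundamental limitations of multi-proposal Markov chain Monte Carlo algorithms. *Biometrika* **112** (2025).

[16] G.O. Roberts, A. Gelman and W.R. Gilks, Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7** (1997) 110–120.

[17] A.J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* **2** (1959) 101–112.

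[18] O. Teytaud and S. Gelly, General lower bounds for evolutionary algorithms. In *Parallel Problem Solving from Nature IX*, Springer (2006) 21–31.

[19] S. Verdú, Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* **56** (2010) 3712–3720.

[20] H.S. Witsenhausen, On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28** (1975) 100–113.

[21] Y. Wu and S. Verdú, MMSE dimension. *IEEE Trans. Inform. Theory* **57** (2011) 4857–4879.
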